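# Exact Gradient Growth Rates at Initialization in Softmax Transformers with and without Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-depth growth of the averaged partial Jacobian norm (APJN) in wide, randomly initialized transformers. Earlier asymptotics assumed uniform attention, permutation-symmetric tokens and Gaussian activations, and omitted the direct contribution of attention to the Jacobian. We treat softmax attention with any finite context and any positive definite input covariance, and we keep every term of the Jacobian. When a tanh-like nonlinearity replaces LayerNorm, we prove that the APJN grows as a stretched exponential. For bidirectional attention we show that permutation symmetry emerges with depth, and we compute the scale of the growth exactly. This holds for all parameters with infinitely many heads, and under an explicit condition, met by ViT-Base, with any number of heads. The known formula is recovered as the context grows. At finite context, the inverse scale can be arbitrarily larger and can depend on the input. A causal mask increases it at every context length. For pre-LayerNorm transformers, we prove that the critical exponent equals one at every finite context length.

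## 1 Introduction

The growth of gradients with depth at initialization is a basic indicator of trainability. Doshi, He and Gromov [2] measure it by the APJN. They call a network *critical* if the APJN grows at most as a power of depth, and *subcritical* if it grows as a stretched exponential. Yang and Schoenholz [3] found the second behavior in tanh residual networks.

Alekseev [1] carried this picture over to transformers. He compared pre-LayerNorm (pre-LN) models with Dynamic Tanh (DyT) and Dynamic erf (Derf) models [4, 5]. In the notation of Section 2, his results for the APJN from block $b$ to block $B$ are

$$\text{pre-LN: }\ (B/b)^{\zeta},\quad \zeta=\frac{m}{m+v};\qquad \text{tanh-like: }\ e^{(\sqrt B-\sqrt b)/\sqrt{\lambda_0}},\quad \lambda_0^{-1}=\frac{4C_\phi^2m^2}{m+vp_0}.\tag{1}$$

Here $p_0$ is the limiting overlap of normalized tokens. The derivation assumes symmetric tokens, Gaussian activations and uniform bidirectional attention. It also assumes that the overlap converges, and it takes the context length to infinity before the depth.

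Several works go beyond uniform attention. The forward width limit at fixed depth is known for infinitely many heads [6], for one layer with finitely many heads [7], and for multilayer transformers [8]. Cowsik et al. [9] and Giorlandino and Goldt [10] study softmax signal propagation for symmetric configurations. Scardala et al. [11] compute Jacobian exponents in a continuous-depth post-norm model started from identical tokens. To our knowledge, these works do not give the large-depth APJN of the architectures in Eq. (1).

We compute it from the network itself, with three main conclusions.

- For tanh-like nonlinearities, the stretched-exponential law holds without the approximations above. Its exact scale includes contributions from values, queries and keys (Result 3.4).
- For pre-LN, a second term $B/(nb)$ appears, where $n$ is the context length. The critical exponent is therefore $1$ (Result 3.3).
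- With a causal mask, the inverse scale is at least $4C_\phi^2(m+v)$, with equality at the standard initialization (Result 4.2).

Section 2 defines the model. Section 3 states the recurrences and their asymptotics. Section 4 describes the dependence on context length, score scale and mask. All proofs are in the appendices.

## 2 Background and Setup

### 2.1 Transformer

There are $n\ge2$ tokens $h_s^l\in\mathbb R^d$ and $H$ heads of dimension $d_h=d/H$. Block $b$ consists of layers $2b$ and $2b+1$, and

$$h_s^{l+1}=h_s^l+\begin{cases}\sum_{i=1}^H W_O^iW_V^i\sum_t A^i_{st}\tilde h_t^l,& l\text{ even},\\ W_2\,\mathrm{ReLU}(W_1\tilde h_s^l),& l\text{ odd}.\end{cases}$$

The row $A^i_s$ is the softmax of $(W_Q^i\tilde h_s)\cdot(W_K^i\tilde h_t)/\sqrt{d_h}$ over $t$ in a nonempty mask $I_s$. Attention is *bidirectional* if $I_s=\{1,\dots,n\}$ and *causal* if $I_s=\{1,\dots,s\}$.

All weights are independent centered Gaussians, drawn afresh in each layer. Entries of $W_2\in\mathbb R^{d\times4d}$ have variance $\sigma_2^2/(4d)$. Entries of every other matrix $W_\bullet$ have variance $\sigma_\bullet^2/d$. We set

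$$m=\tfrac12\sigma_1^2\sigma_2^2>0,\qquad v=\sigma_O^2\sigma_V^2>0,\qquad \beta=\sigma_Q\sigma_K\ge0,\qquad r=v/m.$$

Uniform attention is the case $\beta=0$. The ViT-Base initialization used in [1] has $r=1/2$ and $\beta=0.3072$.

### 2.2 LayerNorm and DyT/Derf

Either $\tilde h=\mathrm{LayerNorm}(h)$, or $\tilde h=\phi(h)$ elementwise. We call $\phi$ *tanh-like* if it is odd, strictly increasing and $C^1$, with $\phi'$ bounded and $\phi(+\infty)=1$. Examples are $\tanh(\alpha h)$ and $\mathrm{erf}(\alpha h)$ for $\alpha>0$. We write

$$C_\phi=\frac1{\sqrt{2\pi}}\int\phi'(h)^2\,dh,\qquad \kappa(x)=\frac{\sqrt{1-x^2}+x(\pi-\arccos x)}{\pi}=\frac1\pi+\frac x2+\frac{x^2}{2\pi}+\cdots.$$

The ReLU kernel $\kappa$ has nonnegative Taylor coefficients, and $\kappa(1)=\kappa'(1)=1$.

### 2.3 Signal Propagation at Initialization

**Assumption 2.1 (Width limit and inputs).**

1. The limit $d\to\infty$ is taken at fixed depth and fixed $n$, with $d_h\to\infty$. The number of heads is either fixed or tends to infinity. We denote the second case by $H=\infty$.
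2. The coordinates $(h^0_{1,i},\dots,h^0_{n,i})$, $i\le d$, are independent $\mathcal N(0,\Sigma^0)$ vectors, independent of the weights. The matrix $\Sigma^0$ is positive definite and otherwise arbitrary.

The second condition holds for any fixed data passed through Gaussian token and position embeddings.

### 2.4 Averaged Partial Jacobian Norm

The APJN is

$$\mathscr J^{B,b}=\lim_{d\to\infty}\frac1{nd}\,\mathbb E\left\|\frac{\partial h^{2B}}{\partial h^{2b}}\right\|_F^2 .$$

**Notation.** We use $|\cdot|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. We put $U=\mathbf 1\mathbf 1^\top/n$. Positive constants $K,\delta$ may change from line to line. They may depend on the model, including $n$ and $\Sigma^0$, but never on layer or block indices.

## 3 Theory of Signal Propagation

### 3.1 Covariance Recurrence Relations and APJN

The state of a layer is the covariance

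$$\Omega=\begin{pmatrix}\Sigma&X\\X^\top&T\end{pmatrix}$$

of a centered Gaussian pair $(z,u)\in\mathbb R^n\times\mathbb R^n$. Here $z$ represents one coordinate of the activations, and $u$ one coordinate of a perturbation. For a tanh-like nonlinearity and for LayerNorm, respectively, define

$$(\tilde z_s,\tilde u_s)=\big(\phi(z_s),\,\phi'(z_s)u_s\big),\qquad (\tilde z_s,\tilde u_s)=\frac{\big(z_s,\ u_s-X_{ss}z_s/\Sigma_{ss}\big)}{\sqrt{\Sigma_{ss}}}.$$

Let $\tilde\Omega$ be the covariance of $(\tilde z,\tilde u)$, with blocks $\tilde\Sigma,\tilde X,\tilde T$. Let $(g,\dot g)$ and $(g',\dot g')$ be independent $\mathcal N(0,\tilde\Omega)$ vectors.

Let $(S,\dot S)$ be a centered Gaussian pair of matrices with the same covariance as $\beta\,(gg'^\top,\ \dot gg'^\top+g\dot g'^\top)$. Define matrices $A$ and $\dot A$ through their rows:

$$A_s=\mathrm{softmax}_{I_s}(S_s),\qquad D_s=\mathrm{diag}(A_s)-A_sA_s^\top,\qquad \dot A_s=D_s\dot S_s.$$

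The bracket $\langle\cdot\rangle$ denotes the average over $H$ independent copies of $(S,\dot S)$. For $H=\infty$ it denotes the expectation.

**Result 3.1 (Exact recurrence relations).** Start from $\Sigma^0$ with $X=T=0$, set $T=I$ at layer $2b$, and iterate

$$\Omega^{l+1}-\Omega^l=\begin{cases}v\,\langle\mathcal A\tilde\Omega^l\mathcal A^\top\rangle,\quad \mathcal A=\begin{pmatrix}A&0\\\dot A&A\end{pmatrix},& l\text{ even},\\[8pt] 2m\,\mathbb E[yy^\top],\quad y=(g_+,\,1_{g>0}\circ\dot g),& l\text{ odd}.\end{cases}\tag2$$

Under Assumption 2.1, the limit defining the APJN exists for every mask, and $\mathscr J^{B,b}=\frac1n\mathbb E\operatorname{tr}T^{2B}$.

The forward part of this statement is essentially known [6–8]. For finite $H$ the recurrence is random, and the cross-covariance $X$ need not vanish. The score derivative $\dot S$ survives the width limit.

### 3.2 LayerNorm vs. tanh-Like Nonlinearity: Asymptotic Behavior

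For $p\in[0,1]$, let $\gamma,\gamma'\in\mathbb R^n$ be jointly Gaussian standard vectors with $\mathbb E\gamma\gamma'^\top=pI$. Put $a=\mathrm{softmax}(\beta\sqrt{1-p}\,\gamma)$, and define $a'$ from $\gamma'$ in the same way. Set

$$Y(p)=\mathbb E|a|^2,\qquad R(p)=\mathbb E\,a\cdot a',\qquad V(p)=\mathbb E\,|\mathrm{diag}(a)-aa^\top|^2 .$$

The quantity $Y$ is the inverse participation ratio used in [10]. With $p=\frac2\pi\arcsin c$, define

$$q(c)=m+v\big(p+(1-p)Y\big),\qquad G(c)=m\kappa(p)+v\big(p+(1-p)R\big)-c\,q(c).\tag3$$

A *fixed point* is a zero of $G$ in $[0,1)$.

**Result 3.2 (Asymptotic covariance).**

**(a)** For tanh-like $\phi$ and any mask, every realization satisfies $\delta(l+1)I\preceq\Sigma^l\preceq K(l+1)I$.

**(b)** The set of fixed points is finite and nonempty. It is a single point if

$$n\ge48\,r(r+2)\,\beta^2e^{5\beta^2}.\tag4$$

**(c)** Let $\phi$ be tanh-like and attention bidirectional. If $H=\infty$, there is a fixed point $c_\star$, which may depend on $\Sigma^0$, such that

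$$\Sigma^{2j}/j\to\Sigma_\star=q(c_\star)\big[(1-c_\star)I+c_\star\mathbf 1\mathbf 1^\top\big].$$

If the fixed point is unique, then for every $H$ and every $\varepsilon>0$,

$$\mathbb P\big(|\Sigma^{2j}/j-\Sigma_\star|>\varepsilon\big)\le K_\varepsilon e^{-\delta_\varepsilon j}.\tag5$$

**(d)** For bidirectional pre-LN, Eq. (5) holds for all parameters with $\Sigma_\star=(m+v)\mathbf 1\mathbf 1^\top$.

Thus depth produces the permutation symmetry that [1, 9] assume. At the ViT-Base initialization, Eq. (4) holds for all $n\ge10$.

**Result 3.3 (Pre-LN: the critical exponent is one).** Let attention be bidirectional, with any $H$, $\beta$ and $\Sigma^0$. There is $\eta>0$ such that, uniformly in $B\ge b\ge1$,

$$\mathscr J^{B,b}=\big(1+O(b^{-\eta})\big)\left[\Big(1-\frac1n\Big)\Big(\frac Bb\Big)^{\zeta}+\frac1n\,\frac Bb\right].\tag6$$

For each fixed $b\ge0$, the ratio $\mathscr J^{B,b}/B$ converges to a finite positive limit.

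For large $b$, the exponent $\zeta$ of Eq. (1) therefore describes the range $B/b\ll n^{1/(1-\zeta)}$. Beyond that range, the perturbation common to all tokens dominates. At $\beta=0$, this mode is carried by the cross-positional term that [1] derives and then omits from its asymptotics. A similar split into common and relative modes appears in [11].

**Result 3.4 (tanh-like nonlinearities: exact stretched-exponential growth).** For every mask and all $H,\beta,\Sigma^0$,

$$\delta(\sqrt B-\sqrt b)\le\log\mathscr J^{B,b}\le K(\sqrt B-\sqrt b).\tag7$$

Now let attention be bidirectional, and suppose that $H=\infty$ or that the fixed point is unique. Then, as $B\to\infty$, uniformly in $0\le b<B$,

$$\log\mathscr J^{B,b}=(1+o(1))\,\frac{\sqrt B-\sqrt b}{\sqrt\lambda},\qquad \lambda^{-1}=\frac{4C_\phi^2\,\big(m+v\Gamma(p_\star)\big)^2}{q(c_\star)}.\tag8$$

Here $c_\star$ is given by Result 3.2(c), $p_\star=\frac2\pi\arcsin c_\star$, and

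$$\Gamma(p)=Y(p)+\beta^2(1-p)V(p)+\beta^2(1-p)^2V(p).$$

The three terms of $\Gamma$ come from the values, the keys and the queries, in that order.

## 4 Role of Context Length, Score Scale and Mask

**Result 4.1 (Dependence of the scale on attention).** In the setting of Eq. (8), the following hold.

**(a)** As $n\to\infty$ with $m,v,\beta$ fixed, $\lambda\to\lambda_0$.

**(b)** With $n,m,v$ fixed, $\lambda^{-1}\ge\delta\beta^2$ for all $\beta\ge1$, where $\delta$ does not depend on $\beta$ or $\Sigma^0$.

**(c)** Let $H=\infty$. For every $n\ge2$ there are parameters $m,v,\beta$ and two inputs whose values of $\lambda^{-1/2}$ differ by a factor greater than $n-\frac12$.

Part (a) justifies the scale in Eq. (1) for softmax attention and asymmetric inputs. Part (c) shows that fixed points need not be unique.

**Result 4.2 (Causal attention).** Let $\phi$ be tanh-like and attention causal. For all $n,H,\beta,\Sigma^0$ and each fixed $b$,

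$$\liminf_{B\to\infty}\frac{\log\mathscr J^{B,b}}{\sqrt B}\ge2C_\phi\sqrt{m+v}.$$

The limit exists and equals the right side whenever

$$\frac14+\frac32\beta^2\le\frac1{1+\sqrt{1+r}}.\tag9$$

For $r=1/2$ and $\beta=0.3072$, the two sides of Eq. (9) are about $0.392$ and $0.449$.

Without attention, the inverse scale is $4C_\phi^2m$. Bidirectional attention over a long context lowers it. Causal attention raises it for every $n$, because the first token attends only to itself.

## 5 Conclusion

The distinction between critical pre-LN transformers and subcritical DyT/Derf transformers holds for softmax attention and arbitrary input covariances. The growth rates, however, depend on terms that the uniform, long-context approximation omits. Finite context changes the pre-LN exponent to one, and a causal mask changes the DyT/Derf scale however long the context is.

**Limitations.** Width tends to infinity before depth, and our error terms are not uniform in $n$. Eq. (8) gives only the leading term of $\log\mathscr J$. We determine the order of growth but not its constant in two cases: finite $H$ with several fixed points, and causal attention outside Eq. (9). We report no experiments and make no claims about training.

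# Appendix

Appendix A proves the recurrences. Appendix B treats the covariance, Appendix C the APJN, and Appendix D the results of Section 4. We write $\Delta$ for a one-layer increment and $\mathbb E_l$ for expectation given the history up to layer $l$.

## A Recurrence Relations

This section proves Result 3.1. As in [12], we differentiate in the forward direction. Let $u^{2b}$ be an independent standard Gaussian array, and put $u^l=(\partial h^l/\partial h^{2b})u^{2b}$. Then $\mathbb E|u^l|^2$ is the expected squared Frobenius norm of the Jacobian. Let $Z^l\in\mathbb R^{d\times2n}$ have columns $h^l_s,u^l_s$, with $u^l=0$ for $l<2b$.

**1. Gaussian representation.** Each layer ends with a fresh Gaussian matrix: either $W_2$ or the concatenation of the $W_O^i$. Its contribution to $Z$ can therefore be written as $\Xi\Theta^{1/2}$. Here $\Theta$ is the scaled Gram matrix of the vectors fed to that matrix, and $\Xi$ is a standard Gaussian $d\times2n$ matrix independent of $\Theta$ and of the past. The input and the injection of $u$ have the same form, with $\Theta=\Sigma^0\oplus0$ and $\Theta=0\oplus I$.

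Thus $Z^l=\sum_i\Xi_i\Theta_i^{1/2}$. We show by induction that the $\Theta_i$ converge jointly in law to the increments of Result 3.1.

**2. Normalization.** The empirical law of the rows of $(\Xi_i)_i$ converges in probability to the standard Gaussian law in the Wasserstein-2 metric. The $\Theta_i$ are tight by induction, and linear maps act in a Lipschitz way on this metric. Hence the empirical row law of $Z^l$ is within $o_{\mathbb P}(1)$ of $\mathcal N(0,\sum_i\Theta_i)$.

For tanh-like $\phi$, the Gram matrix of $(\tilde h,\tilde u)$ is the empirical mean of a continuous function of at most quadratic growth. For LayerNorm, it is a continuous function of the first two empirical moments. In both cases it converges in law to $\tilde\Omega^l$, jointly with the past.

**3. The next layer.** Given the past, the law of the next $\Theta$ depends only on this Gram matrix. It suffices to identify its limit along deterministic Gram matrices tending to some $\tilde\Omega$ with all $\tilde\Sigma_{ss}>0$.

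For an MLP, the law of large numbers gives $2m\,\mathbb E[yy^\top]$, because the discontinuities of $y$ have probability zero.

In one head, the scores and their derivatives are normalized sums of $d_h$ independent centered products. They converge to $(S,\dot S)$ by Lyapunov's central limit theorem. The Gram matrix of the values and their derivatives converges to $\sigma_V^2\tilde\Omega$. So the head's output Gram matrix converges in law to $\sigma_V^2\mathcal A\tilde\Omega\mathcal A^\top$. The heads are independent and have uniformly bounded moments. This gives Eq. (2) for fixed $H$ and for $H\to\infty$.

**4. Expectations.** Since $|\tilde h_s|^2\le d$ and $D_s$ is bounded, Gaussian moment bounds give, for each $k$,

$$\mathbb E_l\big(|u^{l+1}|^2/d\big)^k\le K_k\big((|u^l|^2+|\tilde u^l|^2)/d\big)^k.$$

For tanh-like $\phi$ we have $|\tilde u|\le K|u|$.

For LayerNorm we have $|\tilde u_s|\le\sqrt d\,|u_s|/|\bar h_s|$, where $\bar h_s$ is the centered vector. The function $|x|^{-2k}$ is superharmonic on $\mathbb R^{d-1}$ when $2k\le d-3$, and each increment of $\bar h_s$ is conditionally an isotropic Gaussian. Therefore $\mathbb E|\bar h^l_s|^{-2k}\le\mathbb E|\bar h_s^0|^{-2k}=O(d^{-k})$.

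By Cauchy–Schwarz and induction, each moment of $|u^l|^2/d$ is bounded for large $d$. Uniform integrability now gives $\mathbb E|u^l|^2/d\to\mathbb E\operatorname{tr}T^l$. ∎

## B Covariance Propagation

This section proves Result 3.2.

### B.1 Uniform Nondegeneracy

The increments of $\Sigma$ are bounded and positive semidefinite, so $\Sigma^0\preceq\Sigma^l\preceq K(l+1)I$.

Let $\phi$ be tanh-like, and let $\mu_l\ge\mu_0>0$ be the least eigenvalue of $\Sigma^l$. Write $z=z'+\sqrt{\mu_l}\,\gamma$, where $\gamma$ is standard Gaussian and independent of $z'$. The event $|z'_s|\le\sqrt{\mu_l}$ has probability at least $\delta\sqrt{\mu_l/(l+1)}$. On this event, $\pm\gamma_s\ge2$ implies $\pm\phi(z_s)\ge\phi(\sqrt{\mu_0})$. The law of total covariance gives

$$\tilde\Sigma^l\succeq\mathrm{diag}\big(\mathbb E\operatorname{Var}(\phi(z_s)\mid z')\big)\succeq\delta\sqrt{\mu_l/(l+1)}\;I.$$

Since $g_+=(g+|g|)/2$ entrywise and the two summands are orthogonal, an MLP layer has $\Delta\Sigma\succeq\frac m2\tilde\Sigma$. Hence, for some $\delta_1>0$,

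$$\mu_{2j+2}\ge\mu_{2j}+\delta_1\sqrt{\mu_{2j}/(j+1)}.$$

Induction yields $\mu_{2j}\ge\min(\mu_0,\delta_1^2)(j+1)$. This proves (a). It also shows that $\tilde\Sigma^l\succeq\delta I$.

### B.2 The Fixed Points

**Bounds on $Y$, $R$ and $V$.** Let $f(x,x')=a\cdot a'$, where $a=\mathrm{softmax}(x)$ and $a'=\mathrm{softmax}(x')$. From $\partial_ta_s=a_s(1_{s=t}-a_t)$ we obtain

$$\sum_t|\partial_t^2f|\le3f,\qquad\sum_t|\partial_t'^2f|\le3f,\qquad\sum_t|\partial_t\partial_t'f|\le2f.$$

Both $Y$ and $R$ equal $\mathbb Ef$ for independent Gaussian pairs $(x_t,x_t')$ with variances $\beta^2(1-p)$. The covariance within a pair is $\beta^2(1-p)$ for $Y$ and $\beta^2p(1-p)$ for $R$. Differentiating the Gaussian expectation gives $|Y'|\le5\beta^2Y$ and $|R'|\le5\beta^2R$. Since $Y(1)=R(1)=1/n$,

$$R\le Y\le e^{5\beta^2}/n,\qquad |Y'|,|R'|\le\nu:=5\beta^2e^{5\beta^2}/n,\qquad Y-R\le2\nu(1-p).\tag{10}$$

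Here $R\le Y$ follows from Cauchy–Schwarz. We also have $V\le Y$, because $(\sum a_t^2)^2\le\sum a_t^3$.

**Existence and finiteness.** Put $c=\sin(\pi p/2)$, $w=(1-p)/(1-c)$ and $\Phi=(1-\kappa(p))/(1-c)$. Then

$$\mathcal E(p):=\frac{G(c)}{1-c}=m+v\big(p+(1-p)Y\big)-m\Phi-vw\,(Y-R).$$

With $\theta=\pi(1-p)/4$ we have $1-c=2\sin^2\theta$, so

$$(1-p)^2\le1-c\le\pi^2(1-p)^2/8.\tag{11}$$

The function $w$ is a positive multiple of $\theta/\sin^2\theta$, which is convex and decreasing on $(0,\pi/4]$. So $w$ is convex and increasing in $p$. The function $\Phi/w=(1-\kappa)/(1-p)$ has nonnegative Taylor coefficients and equals $1-1/\pi$ at $0$. Thus $\Phi$ is convex and increasing, $\Phi(0)=1-1/\pi$, and $\Phi\to\infty$ as $p\to1$.

It follows that $\mathcal E(0)\ge m/\pi$ and that $\mathcal E\to-\infty$ as $p\to1$. Every zero satisfies $\Phi\le1+r$, and hence lies in $(0,p_+]$ for some $p_+<1$ depending only on $r$.

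The functions $Y$ and $R$ are real analytic on $(0,1)$. Indeed, they are constant if $\beta=0$, and otherwise they integrate bounded functions against Gaussian densities with analytic, nondegenerate covariances. So the zero set is finite and nonempty.

**Uniqueness.** Convexity gives $p\Phi'\ge\Phi-1+1/\pi$. At a zero, Eqs. (10) and (11) give $m\Phi\ge m+vp-2v\nu$, and also $w\le(1+r)/(1-1/\pi)\le\frac32(1+r)$. Moreover, $(w(Y-R))'\ge-2\nu w$. Therefore, at a zero,

$$p\,\mathcal E'(p)\le vp+\frac{v\nu}4-\Big(vp-2v\nu+\frac m\pi\Big)+2v\nu w\le m\Big(3r(r+2)\nu-\frac1\pi\Big).$$

Under Eq. (4) this is negative, since $15/48<1/\pi$. Every zero is then a strict downward crossing, so there is only one. This proves (b).

### B.3 Scaling Limits Are Permutation Symmetric

Attention is now bidirectional. Let $\tilde p(c)=\frac2\pi\arcsin c$ for tanh-like $\phi$, and $\tilde p(c)=c$ for LayerNorm. Let $P(\Sigma)$ be obtained by applying $\tilde p$ entrywise to the correlation matrix of $\Sigma$.

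We have $\tilde\Sigma^l-P(\Sigma^l)\to0$ uniformly over realizations. For LayerNorm the difference is zero. For tanh-like $\phi$, use $\mathbb E|\phi(z_s)-\operatorname{sgn}z_s|\to0$ and $\mathbb E[\operatorname{sgn}z_s\operatorname{sgn}z_t]=P_{st}$.

When $\tilde\Sigma=P$, the rows of the score matrix are $\beta P^{1/2}\gamma_s$, with $\mathbb E\gamma_s\gamma_t^\top=P_{st}I$. The mean increment over a block is then $F(P)_{st}=f_P(P_{st})$, where

$$f_P(x)=m\kappa(x)+v\,\mathbb E\big[\Psi(\gamma)\cdot\Psi(\gamma')\big],\qquad\Psi(\gamma)=P^{1/2}\mathrm{softmax}(\beta P^{1/2}\gamma),$$

and $\mathbb E\gamma\gamma'^\top=xI$. The key point is that the same function $f_P$ acts on every pair of tokens. Expanding $\Psi$ in Hermite polynomials, as for the dual activations of [13], shows that $f_P$ has nonnegative Taylor coefficients. Also $m\le f_P(1)\le m+v$.

By uniform continuity,

$$\Sigma^{2j}=\sum_{i<j}F\big(P(\Sigma^{2i})\big)+N_j+o(j).$$

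The error is uniform over realizations. The process $N$ is a martingale with bounded increments, and $N=0$ if $H=\infty$.

We use the ODE method of stochastic approximation [14]. Take any sequence $j\to\infty$ of indices and realizations with $\max_{i\le j}|N_i|=o(j)$. By Arzelà–Ascoli, the paths $x\mapsto\Sigma^{2\lfloor jx\rfloor}/j$ on $[0,1]$ have a uniformly convergent subsequence. Call its limit $\bar\Sigma$ a *scaling limit*. It satisfies $\bar\Sigma(0)=0$, $\bar\Sigma_{ss}(x)\ge mx$, and $\bar\Sigma'=F(P(\bar\Sigma))$ on $(0,1]$.

All diagonal entries have derivative $f_P(1)$. They therefore equal a common function $Q(x)\in[mx,(m+v)x]$. Change time by $d\tau=dx/Q(x)$, so that $\tau$ ranges over $(-\infty,0]$. Every off-diagonal correlation $c$ of $\bar\Sigma$ solves the same scalar equation,

$$\frac{dc}{d\tau}=f_P(\tilde p(c))-cf_P(1)=\sum_{k\ge0}\alpha_k(\tau)\,(c^k-c).\tag{12}$$

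Here all $\alpha_k\ge0$, with $\alpha_0\ge m/\pi$ and $\alpha_2\ge2m/\pi^3$.

For $c\le0$ the right side is at least $m/\pi$. A solution that is ever nonpositive would fall below $-1$ in backward time. Hence all correlations are positive.

**tanh-like nonlinearities.** By (a), $c\le1-\delta$, so $\xi=-\log(1-c)$ is bounded. Eq. (12) becomes

$$\frac{d\xi}{d\tau}=\alpha_0-\sum_{k\ge2}\alpha_k\,(c+\dots+c^{k-1}).$$

If two pairs have correlations $c>c'$, then

$$\frac{d(\xi-\xi')}{d\tau}\le-\alpha_2(c-c')\le-\alpha_2\delta\,(\xi-\xi').$$

Their difference would grow without bound in backward time, which is impossible. So all off-diagonal correlations coincide.

For $P=(1-p)I+p\mathbf 1\mathbf 1^\top$, the common part of each score row cancels in the softmax, and $a^\top Pa'=p+(1-p)\,a\cdot a'$. Thus $Q'=q(c)$ and $dc/d\tau=G(c)$.

If the fixed point is unique, $G$ is positive below it and negative above it. A solution other than $c\equiv c_\star$ would leave $[0,1-\delta]$ in backward time. Hence $\bar\Sigma(x)=x\Sigma_\star$ in this case.

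**LayerNorm.** Let $\underline c>0$ be the smallest correlation. It is locally Lipschitz in $\tau$. Since $A_s^\top PA_t\ge\underline c$ and $f_P(1)\le m+v$, we have

$$d\underline c/d\tau\ge m\big(\kappa(\underline c)-\underline c\big)\quad\text{almost everywhere.}$$

The right side is positive and decreasing on $[0,1)$. If $\underline c<1$ at some time, it would become negative in backward time. So $\bar\Sigma(x)=(m+v)x\,\mathbf 1\mathbf 1^\top$.

### B.4 Convergence

Suppose that $x\Sigma_\star$ is the only scaling limit. Then for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $j$,

$$\max_{i\le j}|N_i|\le\varepsilon'j\quad\Longrightarrow\quad|\Sigma^{2j}/j-\Sigma_\star|\le\varepsilon.$$

Otherwise a sequence of counterexamples would produce another scaling limit. Azuma's inequality now gives Eq. (5), in both (c) and (d).

It remains to treat tanh-like $\phi$ with $H=\infty$ and several fixed points. By B.3, every limit point of $\Sigma^{2j}/j$ is permutation symmetric with positive correlation. Hence the correlation $c_j$ of tokens 1 and 2 eventually stays in a compact subset of $(0,1)$, and

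$$c_{j+1}-c_j=\big(G(c_j)+o(1)\big)/\Sigma_{11}^{2j}.\tag{13}$$

A point where $G\ne0$ can eventually be crossed in only one direction. Such points are dense, so $c_j$ converges. Its limit is a zero of $G$, because $\sum_j1/\Sigma^{2j}_{11}=\infty$. Averaging the increments gives $\Sigma^{2j}/j\to\Sigma_\star$. ∎

## C Asymptotic Behavior of the APJN

At an attention layer, Eq. (2) reads

$$\Delta X=v\langle A\tilde\Sigma\dot A^\top+A\tilde XA^\top\rangle,\qquad\Delta T=v\langle A\tilde TA^\top+\dot A\tilde\Sigma\dot A^\top+\dot A\tilde XA^\top+A\tilde X^\top\dot A^\top\rangle.\tag{14}$$

At an MLP layer, the symmetry $(g,\dot g)\mapsto-(g,\dot g)$ gives $\Delta T_{ss}=m\tilde T_{ss}$ and $\Delta X_{ss}=m\tilde X_{ss}$.

Both $|\tilde X|^2$ and the variances of $\dot S$ are at most $K\operatorname{tr}\tilde T$. So at every layer

$$\mathbb E_l|\Delta T|^k\le K_k(\operatorname{tr}\tilde T)^k,\qquad\mathbb E_l|\Delta X|^2\le K\operatorname{tr}\tilde T.\tag{15}$$

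### C.1 A Lower Bound

Put $\hat\Sigma_{st}=\mathbb E[\phi'(z_s)\phi'(z_t)]$, or $\hat\Sigma_{st}=(\Sigma_{ss}\Sigma_{tt})^{-1/2}$ for LayerNorm. Put $\Pi_{st}=2\,\mathbb P(g_s>0,g_t>0)$. Define $L^{2b}=I$ and

$$\Delta L=v\langle A(\hat\Sigma\circ L)A^\top\rangle\ \ (l\text{ even}),\qquad\Delta L=m\,\Pi\circ\hat\Sigma\circ L\ \ (l\text{ odd}).\tag{16}$$

The entries of $L$ are nonnegative. We claim that $T^l\succeq L^l$ in every realization.

Let $\mathcal S(\Omega)=\operatorname{Cov}(u\mid z)\preceq T$ be the Schur complement. It satisfies

$$x^\top\mathcal S(\Omega)x=\min_{x'}\mathbb E(x\cdot u-x'\cdot z)^2,$$

so $\mathcal S$ is superadditive. Since $\tilde z$ is a function of $z$, conditioning on $z$ gives $\mathcal S(\tilde\Omega)\succeq\hat\Sigma\circ\mathcal S(\Omega)$. Conditioning on $g$ likewise gives $\mathcal S(\Delta\Omega)\succeq v\langle A\mathcal S(\tilde\Omega)A^\top\rangle$ for attention, and $\mathcal S(\Delta\Omega)\succeq m\,\Pi\circ\mathcal S(\tilde\Omega)$ for an MLP.

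By the Schur product theorem, these maps preserve the semidefinite order. Induction gives $\mathcal S(\Omega^l)\succeq L^l$, which proves the claim.

### C.2 LayerNorm

This section proves Result 3.3. Write $j=\lfloor l/2\rfloor$ and $\bar q=m+v$. We take $j\ge1$, since the first block affects only constants. Define the bounded quantities

$$\epsilon_l=\max_{s,t}(1-\tilde\Sigma^l_{st}),\qquad e_l=\epsilon_l+\max_s|\Sigma^l_{ss}/j-\bar q|.$$

By Eq. (5), $e_l$ exceeds any fixed positive level with probability exponentially small in $j$. Differences of scores within a row have variance $O(\epsilon_l)$, so

$$\mathbb E_l|A-U|^k\le K_k\epsilon_l^{k/2}.\tag{17}$$

**1. Rate of alignment.** Let $\mathcal D=\sum_{s,t}(\Sigma_{ss}+\Sigma_{tt}-2\Sigma_{st})$. Each summand is at least $2\sqrt{\Sigma_{ss}\Sigma_{tt}}\,(1-\tilde\Sigma_{st})$, so $\epsilon_l\le K\mathcal D/j$.

Since $\kappa(c)\ge c$, an MLP layer increases $\mathcal D$ by at most $m\mathcal D/\min_s\Sigma_{ss}$. An attention layer increases it by

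$$v\sum_{s,t}\big\langle(A_s-A_t)^\top(\tilde\Sigma-\mathbf 1\mathbf 1^\top)(A_s-A_t)\big\rangle,$$

whose conditional mean is at most $K\epsilon_l^2\le K\epsilon_l\mathcal D/j$. Thus, for any $\theta>0$ and large $j$,

$$\mathbb E\mathcal D^{2j+2}\le\big(1+(\zeta+\theta)/j\big)\mathbb E\mathcal D^{2j}+Ke^{-\delta j}.$$

As $\zeta<1$, we get $\mathbb E\epsilon_l\le Kj^{-\eta_0}$ for some $\eta_0\in(0,1)$. Each block increases $\Sigma_{ss}$ by $\bar q+O(\epsilon_{2j})$. Hence also $\mathbb Ee_l\le Kj^{-\eta_0}$.

**2. One layer.** We have $\tilde X_{tt}=0$ and $\mathbb E(\tilde z_s-\tilde z_t)^2\le2\epsilon_l$, so $|\tilde X|^2\le K\epsilon_l\operatorname{tr}\tilde T$. Also $\dot A\mathbf 1=0$, so $\dot A\tilde\Sigma=O(\epsilon_l|\dot S|)$. For attention, we insert these bounds and Eq. (17) into Eq. (14).

For an MLP, the signs of $g_s$ and $g_t$ differ with probability $O(\sqrt{\epsilon_l})$, and

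$$\Delta X_{st}=2m\,\mathbb E\big[\big((g_s)_+-(g_t)_+\big)1_{g_t>0}\,\dot g_t\big].$$

Here we apply Cauchy–Schwarz. With errors measured in conditional $L^2$, the two cases give

$$\Delta T=\begin{cases}vU\tilde TU&(l\text{ even})\\ m\tilde T&(l\text{ odd})\end{cases}\ +O\big(\epsilon_l^{1/4}\operatorname{tr}\tilde T\big),\qquad\Delta X=O\big((\epsilon_l\operatorname{tr}\tilde T)^{1/2}\big).\tag{18}$$

The definition of $\tilde u$ gives

$$\tilde T=\frac{T+O(e_l|T|+|X|^2/j)}{\bar qj},\qquad\|\tilde T\|_{\rm op}\le\frac{1+K\sqrt{e_l}}{\bar qj}\,\|T\|_{\rm op}.\tag{19}$$

For the second bound, project every $u_s$ off $\tilde z_1$ instead of $\tilde z_s$. This changes the projection by $O(\sqrt{\epsilon_lT_{ss}})$ in $L^2$, and the new Gram matrix is dominated by $T$.

**3. Moments.** Put $\rho_j=(j+1)/(b+1)$. Eqs. (15) and (19) show that $\mathbb E|T^l|^4$ grows at most polynomially. So events of exponentially small probability make exponentially small contributions to second moments. By Eqs. (18) and (19), for any $\theta>0$ and large $j$,

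$$\mathbb E\|T^{2j+2}\|_{\rm op}^2\le\big(1+(2+2\theta)/j\big)\,\mathbb E\|T^{2j}\|_{\rm op}^2+Ke^{-\delta j}.$$

Hence $\|T^l\|_{L^2}\le K_\theta\rho_j^{1+\theta}$. Cauchy–Schwarz then gives $\|\Delta X\|_{L^2}\le Kj^{-1/2-\eta_0/4}\rho_j^{(1+\theta)/2}$. Summing the increments,

$$\mathbb E|X^l|^2\le Kj^{1-\eta_0/2}\rho_j^{1+\theta}.$$

**4. The mean.** Take $\theta=\eta=\eta_0/8$. Insert these estimates into Eqs. (18) and (19), using $\mathbb E[e_l^{1/4}|T^l|]\le Kj^{-\eta_0/4}\rho_j^{1+\theta}$. We obtain

$$\mathbb ET^{2j+2}=(1+\mathcal L/j)\,\mathbb ET^{2j}+O(j^{-1-\eta}\rho_j),\qquad\mathcal LT=\zeta T+(1-\zeta)UTU.$$

The operator $\mathcal L$ is self-adjoint for the Frobenius product. It has eigenvalue $1$ on $U$ and eigenvalue $\zeta$ on the orthogonal complement. So the propagator from block $j$ to block $B$ has norm $B/j$, and the errors sum to $O(b^{-\eta}B/b)$.

Starting from $I=U+(I-U)$, we find

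$$\mathbb ET^{2B}=\frac Bb\,U+\Big(\frac Bb\Big)^\zeta(I-U)+O\Big(b^{-\eta}\frac Bb\Big).$$

Taking the trace proves Eq. (6).

For fixed $b$, each propagator divided by $B$ converges as $B\to\infty$ and has norm $1/j$. The errors are $O(j^{-\eta})$. By dominated convergence, $\mathbb ET^{2B}/B$ has a finite limit.

**5. Positivity.** Let $\ell_l=\mathbf 1^\top L^l\mathbf 1$. Since $L$ has nonnegative entries, Eq. (16) gives

$$\log\frac{\ell_{2j+2}}{\ell_{2j}}\ge\frac{1-K\big(\sqrt{e_{2j}}+\sqrt{e_{2j+1}}+\langle|A-U|\rangle\big)}j-\frac K{j^2}.$$

By step 1 and Eq. (17), $\mathbb E\log\ell_{2B}\ge\log B-K_b$. Jensen's inequality and $\operatorname{tr}T\ge\ell/n$ show that the limit is positive. ∎

### C.3 tanh-Like Nonlinearities

This section proves Result 3.4. Steps 1–3 hold for any mask. We take $l\ge1$, since layer $0$ affects only constants.

**1. The nonlinearity.** By monotone convergence, $\sqrt{\Sigma_{ss}}\,\hat\Sigma_{ss}$ increases to $C_\phi$ as $\Sigma_{ss}\to\infty$. We claim that, for $s\ne t$,

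$$\tilde T_{ss}=\hat\Sigma_{ss}T_{ss}+O\Big(\frac{|X|^2}{l^{3/2}}\Big),\qquad\tilde T_{ss}\le\frac{KT_{ss}}{\sqrt l},\qquad|\tilde T_{st}|\le\frac{K\operatorname{tr}T}l,\qquad|\tilde X|\le\frac{K|X|}l.\tag{20}$$

All four bounds use Result 3.2(a).

For the first two, Gaussian regression gives

$$\mathbb E[u_s^2\mid z_s]=T_{ss}+\frac{X_{ss}^2}{\Sigma_{ss}}\Big(\frac{z_s^2}{\Sigma_{ss}}-1\Big).$$

The density of $z_s$ times $1+z_s^2/l$ is at most $K/\sqrt l$. Integrate against $\phi'^2$, and use $X_{ss}^2\le\Sigma_{ss}T_{ss}$ for the second bound.

For the third, $\mathbb E[\,|u_su_t|\mid z_s,z_t]\le K\operatorname{tr}T\,\big(1+(z_s^2+z_t^2)/l\big)$. The last factor times the joint density is at most $K/l$, and $\int\phi'=2$.

For the fourth, $\mathbb E[u\mid z]=X^\top\Sigma^{-1}z$, so $|\tilde X|\le(K|X|/l)\max_t\mathbb E[\phi'(z_t)|z|]$. The last expectation is bounded. Indeed, $\mathbb E[\,|z|\mid z_t]\le K(|z_t|+\sqrt l)$, and this quantity times the density of $z_t$ is bounded.

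**2. Order of growth.** Eqs. (15) and (20) give

$$\mathbb E_l(\operatorname{tr}T^{l+1})^k\le(1+K/\sqrt l)(\operatorname{tr}T^l)^k,\qquad k=1,2.$$

By Eq. (16), each MLP layer multiplies $L_{ss}$ by at least $1+\delta/\sqrt l$. These two facts prove Eq. (7). Writing $\mathcal T_l=\mathbb E\operatorname{tr}T^l$, they also give

$$\mathcal T_l\ge\delta e^{\delta(\sqrt l-\sqrt{2b})},\qquad\mathbb E(\operatorname{tr}T^l)^2\le Ke^{K\sqrt l}.\tag{21}$$

**3. The cross-covariance is negligible.** Since $\tilde\Sigma\succeq\delta I$, the regression coefficients of $\dot g$ on $g$ and of $\dot S$ on $S$ are $O(|\tilde X|)$. (If $\beta=0$, then $\dot S=0$.) Hence $|\mathbb E_l\Delta X|\le K|\tilde X|\le K|X|/l$.

With $\mathcal X_l=\mathbb E|X^l|^2$, Eqs. (15) and (20) now give

$$\mathcal X_{l+1}\le(1+K_1/l)\,\mathcal X_l+K\mathcal T_l/\sqrt l,\qquad\mathcal X_{2b}=0,$$

for some $K_1\ge1$. Therefore

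$$\mathcal X_l\le K\sum_{i=2b}^{l-1}\Big(\frac l{i+1}\Big)^{K_1}\frac{\mathcal T_i}{\sqrt{i+1}}.$$

Split the sum at $l^{1-\theta}$, where $\theta=1/(4K_1)$. Since $\mathcal T_i$ is nondecreasing, the later terms total at most $Kl^{3/4}\mathcal T_l$. Earlier terms occur only if $2b<l^{1-\theta}$. By Eq. (21), they then total at most $Kl^{K_1+1}\exp(Kl^{(1-\theta)/2})\le K\mathcal T_l$. Thus, uniformly in $b$,

$$\mathcal X_l\le Kl^{3/4}\mathcal T_l.\tag{22}$$

The regression residual of $\dot S_s$ is independent of $S$. Its covariance is $\beta^2(\tilde T_{ss}\tilde\Sigma+\tilde\Sigma_{ss}\tilde T)+O(|\tilde X|^2)$. So at an attention layer, Eq. (14) gives

$$\mathbb E_l\Delta T_{ss}=v\,\mathbb E_l\Big[A_s^\top\tilde TA_s+\beta^2\operatorname{tr}\big(D_s\tilde\Sigma D_s(\tilde T_{ss}\tilde\Sigma+\tilde\Sigma_{ss}\tilde T)\big)\Big]+O(|\tilde X|^2).$$

Add the MLP increment $m\tilde T_{ss}$, and apply Eqs. (20) and (22). Replacing $T^{2j+1}$ by $T^{2j}$ in the MLP term costs $O(\mathcal T_{2j}/j)$. Uniformly in $b\le j$, we obtain

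$$\mathbb ET_{ss}^{2j+2}-\mathbb ET_{ss}^{2j}=C_\phi\sum_t\mathbb E\left[M_{st}\big(P(\Sigma^{2j})\big)\frac{T_{tt}^{2j}}{\sqrt{\Sigma_{tt}^{2j}}}\right]+o(j^{-1/2})\,\mathcal T_{2j}.\tag{23}$$

Here $M$ is the bounded continuous function

$$M_{st}(P)=m1_{s=t}+v\,\mathbb E\Big[A_{st}^2+\beta^2(D_sPD_s)_{tt}+\beta^21_{s=t}\operatorname{tr}(D_sPD_sP)\Big],\tag{24}$$

where the scores are drawn with $\tilde\Sigma=P$.

**4. The constant.** Let attention be bidirectional, and take $P=(1-p)I+p\mathbf 1\mathbf 1^\top$. Since $D_s\mathbf 1=0$, we have $D_sPD_s=(1-p)D_s^2$. So every row of $M(P)$ sums to $m+v\Gamma(p)$. By permutation symmetry, so does every column.

Sum Eq. (23) over $s$ and apply Result 3.2(c). For $H=\infty$ the convergence is deterministic. For finite $H$, Cauchy–Schwarz and Eqs. (5) and (21) bound the contribution of the event $|\Sigma^{2j}/j-\Sigma_\star|>\varepsilon$ by $K_\varepsilon e^{K\sqrt j-\delta_\varepsilon j/2}$. In both cases,

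$$\frac{\mathcal T_{2j+2}}{\mathcal T_{2j}}=1+\frac{C_\phi\big(m+v\Gamma(p_\star)\big)+o(1)}{\sqrt{q(c_\star)\,j}}=1+\frac{1+o(1)}{2\sqrt{\lambda j}},$$

uniformly in $b\le j$.

Now sum logarithms over $b\le j<B$. Terms with $j<\sqrt B$ occur only if $b<\sqrt B$, and they total $O(B^{1/4})$. On the remaining terms the $o(1)$ is uniformly small. This proves Eq. (8). ∎

## D Context Length, Score Scale and Mask

### D.1 Proof of Result 4.1

We use one elementary fact. For $0<x\le1$, the two largest of $n$ independent standard Gaussians are within $x$ of each other with probability at least $\delta_nx$.

**(a)** By Eq. (10) and $V\le Y$, the functions $Y,R,\Gamma$ tend to zero uniformly. All fixed points have $p\le p_+$, so they accumulate only at zeros of Eq. (3) with $Y=R=0$. This is the fixed-point equation of [1]. The argument of B.2 with $\nu=0$ shows that it has a unique solution $p_0\in[0,1)$. Substituting into Eq. (8) gives $\lambda_0$.

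**(b)** With probability at least $\delta_n/\beta$, the two largest scores differ by at most $1$. The largest weight $a_t$ then satisfies $a_t(1-a_t)\ge1/(en^2)$. Hence $V\ge\delta/\beta$, and $\Gamma(p_\star)\ge\delta(1-p_+)\beta$. The claim follows because $q\le m+v$.

**(c)** Take $v=1$ and fix a small $\varepsilon>0$. We first examine $G$ at $m=0$, where

$$G=(1-c)\big(p+(1-p)Y\big)-(1-p)(Y-R).$$

As $\beta\to\infty$, we have $Y\to1$ uniformly on compact subsets of $[0,1)$, and $R\to R_\infty=\mathbb P(\arg\max\gamma=\arg\max\gamma')$.

If the two largest entries of $\gamma$ are within $\sqrt{1-p}$, their order is reversed in $\gamma'$ with conditional probability at least $\mathbb P(\mathcal N(0,2)>1)$. So $1-R_\infty\ge\delta\sqrt{1-p}$. By Eq. (11),

$$\lim_{\beta\to\infty}G\le\pi^2(1-p)^2/8-\delta(1-p)^{3/2},$$

which is negative near $p=1$. Choose $c_-\in(0,1)$ and then $\beta$ so that $G(c_-)<0$ and $Y\ge1-\varepsilon$ for all $c\le c_-$.

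Keep this $\beta$ fixed. Softmax is 1-Lipschitz, so $Y-R=\frac12\mathbb E|a-a'|^2\le n\beta^2(1-p)^2$. By Eq. (11),

$$G\ge(1-c)\big(p-n\beta^2(1-p)\big).$$

Choose $c_+\in(c_-,1)$ so that $G(c_+)>0$, and so that $p\ge1-\varepsilon$ and $\Gamma\le1/n+\varepsilon$ for all $c\ge c_+$. Finally, choose $m\in(0,\varepsilon)$ small enough to preserve the signs of $G(c_-)$ and $G(c_+)$.

Consider permutation-symmetric inputs with correlations $c_-/2$ and $(1+c_+)/2$. For $H=\infty$ they remain symmetric. If their variance is large enough, both the error term and the step size in Eq. (13) are small for all $j\ge0$. The first trajectory then stays below $c_-$, and the second stays above $c_+$.

By Eq. (8), the ratio of their values of $\lambda^{-1/2}$ is at least

$$\frac{1-\varepsilon}{\sqrt{1+\varepsilon}}\cdot\frac{\sqrt{1-\varepsilon}}{1/n+2\varepsilon}.$$

This exceeds $n-\frac12$ for small $\varepsilon$. ∎

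### D.2 Proof of Result 4.2

**Lower bound.** The first token has $A_{11}=1$ and $D_1=0$. Hence $X_{11}=0$ at every layer, and $\Sigma_{11}^{2j}/j\to m+v$ deterministically. Each block multiplies $T_{11}$ by

$$\big(1+v\hat\Sigma_{11}^{2j}\big)\big(1+m\hat\Sigma_{11}^{2j+1}\big)=1+\frac{C_\phi\sqrt{m+v}+o(1)}{\sqrt j}.$$

The bound follows from $\mathscr J^{B,b}\ge T_{11}^{2B}/n$.

**Upper bound.** The matrix $M$ of Eq. (24) is lower triangular, with $M_{11}=m+v$. For $s\ge2$ we bound the three attention terms in $M_{ss}$, for an arbitrary correlation matrix $P$.

- Let $x=S_{ss}-S_{s1}$. It is symmetric and has variance at most $4\beta^2$. We have $A_{ss}\le(1+e^{-x})^{-1}$. The logistic function minus $\frac12$ is odd and $\frac14$-Lipschitz, so $\mathbb EA_{ss}^2\le\frac14+\frac14\beta^2$.
- Column $s$ of $D_s$ has $\ell^1$ norm $2A_{ss}(1-A_{ss})\le\frac12$. So $(D_sPD_s)_{ss}\le\frac14$.
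- Both $D_s$ and $P$ are positive semidefinite. So $\operatorname{tr}(D_sPD_sP)\le(\operatorname{tr}D_sP)^2=(1-A_s^\top PA_s)^2\le1$.

By Eq. (9),

$$M_{ss}\le m+v\Big(\frac14+\frac32\beta^2\Big)\le\sqrt{m(m+v)}.$$

The MLP layers alone give $\Sigma_{ss}^{2j}\ge(m-o(1))j$ in every realization. Thus every diagonal coefficient in Eq. (23), including that of the first token, is at most $\big(C_\phi\sqrt{m+v}+o(1)\big)/\sqrt j$.

Fix $\theta\in(0,1)$ and put $\mathcal V_j=\sum_s\theta^s\,\mathbb ET_{ss}^{2j}$. Since $M$ is bounded and lower triangular, Eq. (23) gives

$$\mathcal V_{j+1}\le\Big(1+\frac{C_\phi\sqrt{m+v}+K\theta+o(1)}{\sqrt j}\Big)\mathcal V_j,$$

where $K$ does not depend on $\theta$. Also $\mathscr J^{B,b}\le\theta^{-n}\mathcal V_B$. Taking logarithms, letting $B\to\infty$ and then letting $\theta\to0$ gives the matching upper bound. ∎
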